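\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\calX}{{\cal X}}
\newcommand{\fb}{{\rm fb}}

\begin{document}

\title{Feedback and Finite Constellations for the Gaussian Channel Under
Sliding-Window Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Gaussian channel with peak and average power constraints, feedback does
not increase the capacity, and a finite constellation achieves it. We examine
both facts for the peak-limited channel under smooth, strictly feasible
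sliding-window constraints, at any signal-to-noise ratio and for memory of any
strength. We first show that the optimal stationary input is unique.

Next, let the constraints combine correlations with arbitrary smooth memoryless
costs. Suppose that only the first lag is constrained, or that the optimal input
stays away from the peak. Then feedback increases the capacity if and only if
the optimal input is not i.i.d.

Finally, for almost every entire, or infinitely differentiable, cost function
with window $m\ge2$, and almost every level at which it is binding, a finite
constellation can be optimal only in a degenerate way: it must use the peak
amplitude, and each of its other points must determine the $m-1$ symbols on
either side of it. For almost every cost with exponentially fading memory, and
almost every binding level, the optimal input either takes only the two peak
values or has uncountable support.\\

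{\bf Index Terms:} Gaussian channel, sliding-window constraints, correlation
constraints, peak-power constraint, feedback capacity, capacity-achieving input.
\end{abstract}

\section{Introduction}

Much of our understanding of the input-constrained Gaussian channel comes from
two theorems. Shannon \cite{Shannon56} showed that feedback does not increase
the capacity of a memoryless channel, and this remains true under memoryless
cost constraints. Smith \cite{Smith71} showed that, under peak and average power
constraints, the optimal input takes finitely many values. His result extends to
many other memoryless costs and noise densities \cite{FAF18}, and for a peak
constraint alone, the optimal constellation is by now understood in great detail
\cite{DYPS20,BD26,FZGW26,Ugolini26}.

Merhav and Shamai \cite{MS25} considered constraints whose cost functions act on
a sliding window of input symbols, such as constraints on correlations or on the
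output of a filter. They bounded the capacity from below in terms of the volume
of the set of admissible inputs. Their work leaves open what the optimal input
is like. Here we ask whether the theorems of Shannon and Smith survive in this
setting, where the channel is memoryless but the constraints are not.

The feedback question has been answered in two special settings. A purely
quadratic cost leads to the colored Gaussian channel, for which feedback helps
unless the noise is white \cite{Kim10} (see \cite{IY89} for finite blocks).
These proofs use the Gaussianity of the optimal input, which is lost under a peak
or higher-moment constraint. For certain binary channels with run-length
constraints, a gain was shown by comparing the feedback capacity with expansions
or upper bounds for the ordinary capacity \cite{SPK18,Thangaraj17}. Memory alone
does not guarantee a gain \cite{PAW14,ZCW26}. As for finite constellations,
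Smith's argument counts the zeros of an analytic function of one variable, and
it does not control the marginal law of a process with memory.

We prove three results for smooth, strictly feasible constraints.
\begin{enumerate}
\item The optimal stationary input is unique (Theorem \ref{unique}).
\item Under correlation constraints and arbitrary memoryless ones, feedback
increases the capacity exactly when the optimal input is not i.i.d., provided
that only the first lag is constrained or that the optimal input stays away from
the peak (Theorem \ref{feedback} and Corollary \ref{iff}).
\item For almost every cost function with memory and almost every binding level,
no finite constellation is optimal, apart from degenerate ones that use the peak
amplitude (Theorem \ref{generic}).
\end{enumerate}
None of these results requires weak memory, extreme signal-to-noise ratio, or a
computation of the capacity. The second does not cover several lags together
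with an active peak constraint. The third does not decide the question for any
one given cost function, and it does not exclude atoms in the optimal input.

The proofs borrow several ideas. We use the dynamic programming formulation of
feedback capacity \cite{YKT05,PCVW08}. The exchange argument in Lemma
\ref{exchange} is modeled on cyclical monotonicity in optimal transport
\cite{Villani03} and on Mather's graph theorem \cite{Mather91}. The study of
optimal invariant measures for generic costs follows Ma\~n\'e \cite{Mane96}, and
Lemma \ref{minty} uses Minty's parametrization of monotone maps \cite{Minty62}.

The paper is organized as follows. Section \ref{ncso} gives the notation and the
setting. Section \ref{optimal} treats uniqueness, Section \ref{secfb} feedback,
and Section \ref{secgen} finite constellations. Section \ref{conclusion}
concludes. The proofs are in Appendices A--C.

\section{Notation Conventions, Setup, and Objective}
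\label{ncso}

\subsection{Notation Conventions}

We write $x_i^j=(x_i,\ldots,x_j)$ and $x^n=x_1^n$. Logarithms are natural,
$h(\cdot)$ is differential entropy, $\bullet$ is the inner product, and
$\partial_j$ is the derivative in the $j$th argument. The shift on sequences is
$T$. A stationary process is {\em totally ergodic} if it is ergodic under every
power of $T$. Convergence of laws is weak convergence. The {\em time averages}
of a sequence of random vectors $X^n$ converge to a stationary law $\mu$ if, for
every $l$, the law of a uniformly positioned $l$-block of $X^n$ converges to the
$l$-dimensional marginal of $\mu$.

\subsection{Setup}

The channel is
\begin{equation}
Y_t=X_t+Z_t,\qquad X_t\in\calX\dfn[-A,A],
\end{equation}
where $\{Z_t\}$ are i.i.d.\ standard Gaussian and $A>0$ is arbitrary. A {\em
cost with window $m$} is a function $\phi\in C^2(\calX^m)$, and its total over a
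block is $S_n\phi(x^n)=\sum_{t=m}^n\phi(x_{t-m+1}^t)$.

A {\em cost with fading memory} is a sequence $\phi=(\phi^{(m)})_{m\ge1}$, where
$\phi^{(m)}$ has window $m$ and $\sum_m2^m\|\phi^{(m)}\|_{C^2}<\infty$. Its
total is $S_n\phi=\sum_mS_n\phi^{(m)}$. The word ``cost'' covers both kinds, but
statements about feedback refer to finite windows only. Cutting a block in two
changes its total by at most
\begin{equation}
b\dfn\sum_m(m-1)\|\phi^{(m)}\|_\infty.
\end{equation}
The derivative of the total cost with respect to the symbol $x_0$, which we call
the {\em force} of $\phi$, is
\begin{equation}
f_\phi(x)\dfn\sum_m\sum_{j=1}^m\partial_j\phi^{(m)}(x_{1-j}^{m-j}).
\end{equation}

Given costs $\bphi=(\phi_1,\ldots,\phi_k)$ and levels $\bGamma\in\reals^k$,
every input must satisfy
\begin{equation}
\label{constraints}
S_n\phi_j(X^n)\le n\Gamma_j,\qquad j=1,\ldots,k.
\end{equation}
As in \cite{MS25}, $C(\bGamma)=\liminf_n\sup I(X^n;Y^n)/n$, where the supremum
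is over inputs that obey (\ref{constraints}). With feedback, $X_t$ is a function
of $Y^{t-1}$ and of a random variable $W$ independent of the noise, and
(\ref{constraints}) must hold with probability one. The feedback capacity
$C_\fb(\bGamma)$ is defined in the same way, with $I(W;Y^n)=h(Y^n)-h(Z^n)$ in
place of $I(X^n;Y^n)$.

We call $\bGamma$ {\em strictly feasible} if some periodic sequence has its
average costs strictly below all the levels. Time-sharing then gives
$C(\bGamma)>0$. A constraint is {\em binding} if deleting it increases
$C(\bGamma)$.

For a stationary input law $\mu$, let $I(\mu)=\lim_nI(X^n;Y^n)/n$ and
$\mu(\phi)=\lim_n\bE S_n\phi/n$. Define
\begin{align}
\Lambda(\phi)&\dfn\sup_\mu\{I(\mu)-\mu(\phi)\},\label{Lambda}\\
\Lambda_\fb(\phi)&\dfn\lim_{n\to\infty}\frac1n\sup\{I(W;Y^n)-\bE S_n\phi\},
\end{align}
where the second supremum is over all feedback schemes with inputs in $\calX$.
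The limit exists by superadditivity.

\subsection{Objective}

We wish to determine when $C_\fb(\bGamma)>C(\bGamma)$, and when a finite input
alphabet achieves $C(\bGamma)$.

\section{The Optimal Input}
\label{optimal}

The two results of this section are proved in Appendix A.

\begin{theorem}
\label{unique}
\begin{enumerate}
\item For every cost $\phi$, the supremum in (\ref{Lambda}) is attained by
exactly one law, $\mu_\phi$. This law is totally ergodic and depends
continuously on $\phi$. Under it, $\bigcap_n\sigma(Y_{-\infty}^{-n})$ is
trivial.
\item If $\bGamma$ is strictly feasible, then
\begin{equation}
\label{duality}
C(\bGamma)=\min_{\btheta\ge0}\{\btheta\bullet\bGamma+\Lambda(\btheta\bullet\bphi)\},
\qquad
C_\fb(\bGamma)=\min_{\btheta\ge0}\{\btheta\bullet\bGamma+\Lambda_\fb(\btheta\bullet\bphi)\}.
\end{equation}
Let $\btheta$ attain the first minimum and let $\mu=\mu_{\btheta\bullet\bphi}$.
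Then $I(\mu)=C(\bGamma)$, and $\mu(\phi_j)\le\Gamma_j$, with equality whenever
$\theta_j>0$. If inputs obey (\ref{constraints}) and
$I(X^n;Y^n)/n\to C(\bGamma)$, their time averages converge to $\mu$.
\end{enumerate}
\end{theorem}

We call such a $\btheta$ a {\em multiplier}. By the last assertion, $\mu$ does
not depend on the choice of multiplier. We call it the {\em optimal input}, and
we call the closed support of its one-dimensional marginal the {\em optimal
constellation}. Restricting the input to a closed set that does not contain this
constellation strictly reduces the capacity.

We say that $\mu$ {\em stays away from the peak} if its constellation lies in
$(-A,A)$. The following condition is sufficient for this.

\begin{lemma}
\label{peak}
Let $\phi$ have a finite window. If $x_0f_\phi(x)>2A^2$ whenever $|x_0|=A$, then
$\mu_\phi$ stays away from the peak.
\end{lemma}

\section{Feedback}
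\label{secfb}

\subsection{Main Result}

The results of this subsection are proved in Appendix B.

\begin{theorem}
\label{feedback}
Let $\phi$ have window $m\ge2$, let $\partial_1\partial_m\phi$ vanish nowhere on
$\calX^m$, and let $I(\mu_\phi)>0$. If $m=2$, or if $\mu_\phi$ stays away from
the peak, then $\Lambda_\fb(\phi)>\Lambda(\phi)$.
\end{theorem}

\begin{corollary}
\label{iff}
Let every cost have the form
\begin{equation}
\label{corr}
\phi_j(x^m)=g_j(x_1)+\sum_{d=1}^{m-1}a_{jd}\,x_1x_{1+d},\qquad g_j\in C^2(\calX),
\end{equation}
and let $\bGamma$ be strictly feasible. Assume that $m=2$, or that the optimal
input stays away from the peak. Then $C_\fb(\bGamma)>C(\bGamma)$ if and only if
the optimal input is not i.i.d.
\end{corollary}

Two comments explain the mechanism.\\

\noindent
1. {\em What feedback adds.} An encoder with feedback knows the receiver's
posterior. It can therefore exchange the continuations of two input paths, in
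such proportions that the law of the output does not change. Only the cost terms
that straddle the point of exchange are affected. If feedback is useless, no
such exchange can lower the cost, even after one symbol has been slightly
dithered. Away from the peak, this forces each symbol to be a function of the
preceding $m-1$ symbols.\\

\noindent
2. {\em Why this is contradictory.} An input of this kind might still carry
information, as a chaotic orbit does. However, Gaussian noise occasionally
produces very large outputs, after which the posterior is concentrated near a
single path. The input then conveys almost nothing for a long time, and an
encoder with feedback would do better by starting afresh.

\subsection{Some Examples}

{\bf Example 1 -- peak, power, and correlation constraints.} Consider the model
of \cite[Example 3]{MS25} with a power constraint, in the form
\begin{equation}
|x_t|\le A,\qquad \sum_tx_t^2\le nP,\qquad \sum_tx_tx_{t+1}\ge nR,
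\end{equation}
where $0<R<\min\{P,A^2\}$. A constant sequence shows strict feasibility. If the
optimal input were i.i.d., the proof of Corollary \ref{iff} would show that the
correlation constraint has a zero multiplier. By uniqueness, the input would
then be symmetric, and hence uncorrelated, which contradicts $R>0$. Thus
feedback strictly increases the capacity for all such $A$, $P$, and $R$.
$\Box$\\

\noindent
{\bf Example 2 -- a fourth moment and several lags.} Let
$\phi=\theta x_1^4+\sum_{d=0}^{m-1}a_dx_1x_{1+d}$, with $m\ge2$, $\theta>0$, and
$a_{m-1}\ne0$. The condition of Lemma \ref{peak} holds for all sufficiently
large $A$. For these $A$, Theorem \ref{feedback} applies whenever
$I(\mu_\phi)>0$, whatever the number of lags. $\Box$

\section{Finite Constellations}
\label{secgen}

Let ${\cal C}$ be a Fr\'echet space of costs. We say that a property holds for
{\em almost every} $\phi\in{\cal C}$ if its exceptions are covered by countably
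many Borel sets, each of which meets every translate of some finite-dimensional
subspace in a Lebesgue-null set. In finite dimension this is the usual notion.
In general, it implies that the property is prevalent in the sense of
\cite{HSY92}, and in particular that it holds on a dense set.

An atom $a$ of the optimal input is {\em rigid} if, given $X_0=a$, the block
$X_{1-m}^{m-1}$ is almost surely constant. The next theorem is proved in
Appendix C.

\begin{theorem}
\label{generic}
Fix $A>0$, $m\ge2$, and arbitrary costs $\phi_2,\ldots,\phi_k$. In each of the
following spaces, almost every $\phi_1$ has the stated property at
Lebesgue-almost every strictly feasible $\bGamma$ for which the first constraint
is binding.
\begin{enumerate}
\item[(a)] Polynomials of degree at most $d$ in $m$ variables: if the optimal
constellation has at most $(d+1)/2$ points, then it contains $A$ or $-A$, and
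all its points in $(-A,A)$ are rigid.
\item[(b)] Real entire functions of $m$ variables, or $C^\infty(\calX^m)$: if
the optimal constellation is finite, the same conclusion holds.
\item[(c)] Costs with fading memory: the optimal constellation has no isolated
point in $(-A,A)$. Hence it is either $\{-A,A\}$ or uncountable.
\end{enumerate}
\end{theorem}

We add three comments.\\

\noindent
1. {\em Comparison with the memoryless case.} For memoryless polynomial costs,
Smith's argument always gives a finite constellation. In case (b), by contrast,
the constellation is infinite whenever the input stays away from the peak. It is
also infinite whenever some interior atom occurs in two different contexts.\\

\noindent
2. {\em An exception at the peak is necessary.} The function (\ref{kkt}) below,
which is maximized on the support of an optimal block input, has second
derivative at least $1-A^2-\partial_i^2S_n\phi$ in $x_i$. If $A<1$ and
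$\btheta\bullet\bphi$ has a small $C^2$ norm, this is positive, and the optimal
input takes only the values $\pm A$.\\

\noindent
3. {\em The idea of the proof.} A finite-valued process satisfies polynomial
identities among its mixed moments. If such an identity held for a set of costs
of positive measure, two of these costs would have the same optimal input while
exerting different forces on it. We show that an optimal input determines the
force acting on it, so this cannot happen.

\section{Summary and Conclusion}
\label{conclusion}

Under smooth, strictly feasible sliding-window constraints, the Gaussian channel
has a unique optimal input, but the theorems of Shannon and Smith no longer
describe it. For correlation constraints, with the first lag only or with an
inactive peak, feedback is useless exactly when that input is i.i.d. For almost
every cost with memory and almost every binding level, only degenerate finite
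constellations can be optimal. The following questions are not settled here.
\begin{enumerate}
\item Does Corollary \ref{iff} hold for several lags with an active peak
constraint?
\item Is the optimal input free of atoms in $(-A,A)$ for almost every cost?
\item Does a counterpart of Theorem \ref{generic}(b) hold, for memory of any
strength, when only the levels of fixed power and correlation constraints vary?
\end{enumerate}

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

{\em Proof of Theorem \ref{unique}.} For an input $X^n$, let
$J_n=I(X^n;Y^n)-\bE S_n\phi$, and let $\Lambda_n$ be its maximum. Mutual
information is concave and continuous in the input law on $\calX^n$. It is
subadditive over blocks, and additive over independent blocks. Thus
$|\Lambda_{n+n'}-\Lambda_n-\Lambda_{n'}|\le b$, and $\Lambda_n/n$ has a limit
$\lambda$, with
\begin{equation}
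\label{block}
|\Lambda_n-n\lambda|\le b.
\end{equation}

{\em Existence.} Take any inputs with $J_n/n\to\lambda$, and let $\mu$ be a
limit point of their time averages. Cut $X^n$ into $l$-blocks, and average over
the $l$ possible offsets. Subadditivity and concavity give
$\lambda\le I_\mu(X^l;Y^l)/l-\mu(\phi)$. Letting $l\to\infty$ gives
$\lambda\le I(\mu)-\mu(\phi)$. Since clearly $\Lambda(\phi)\le\lambda$, we have
$\Lambda(\phi)=\lambda$, and $\mu$ is a maximizer.

{\em Uniqueness and total ergodicity.} Fix $p\ge1$, and consider all
$T^p$-invariant laws. On this set, $I(\mu)$ is the infimum of $I(X^n;Y^n)/n$
over the multiples $n$ of $p$. It is upper semicontinuous, and it is affine
because mixing two inputs adds at most $\log2$ to the mutual information. Hence
the laws with $I(\mu)-\mu(\phi)=\lambda$ form a nonempty compact face of this
set. Each of them satisfies
\begin{equation}
\label{near}
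J_n\ge n\lambda-b\qquad\mbox{whenever $p$ divides $n$.}
\end{equation}
Suppose the face has more than one point. Then it contains two distinct
$T^p$-ergodic laws, $\mu$ and $\mu'$. Their outputs are $T^p$-ergodic, and they
are distinct because Gaussian convolution is injective.

Let $n=Kl$, where $p$ divides $l$, and let $U$ be uniform on $\{1,\ldots,K\}$.
Draw the first $Ul$ symbols from $\mu$ and the others, independently, from
$\mu'$. Since $I(X^n;Y^n)=I(U;Y^n)+I(X^n;Y^n|U)$, eq.\ (\ref{near}) gives
\begin{equation}
J_n\ge I(U;Y^n)+n\lambda-3b.
\end{equation}
By the ergodic theorem, the origin of each $l$-block can be identified from the
output with vanishing error as $l\to\infty$. Therefore $I(U;Y^n)\to\log K$. For
$\log K>4b$, this contradicts (\ref{block}). So the face is a single point,
which is $T^p$-ergodic and equals every stationary maximizer.

By upper semicontinuity, limits of maximizers for convergent costs are
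maximizers. This proves that $\mu_\phi$ is continuous in $\phi$. The existence
argument now also shows that
\begin{equation}
\label{conv}
J_n/n\to\Lambda(\phi)\quad\Longrightarrow\quad
\mbox{the time averages converge to }\mu_\phi.
\end{equation}

{\em The remote past.} Under $\mu_\phi$, eq.\ (\ref{block}) shows that
$I_n=I(X^n;Y^n)$ lies between $nI(\mu_\phi)$ and $nI(\mu_\phi)+2b$. Hence
$I(Y_{1-n}^0;Y_1^n)=2I_n-I_{2n}\le4b$, and so
$I(Y_{-\infty}^0;Y_1^\infty)\le4b$. Let $\xi$ be a finite partition in
${\cal F}=\bigcap_n\sigma(Y_{-\infty}^{-n})$. Its entropy equals
$\lim_nI(\xi;Y_{1-n}^\infty)$, which is at most $4b$. Consequently ${\cal F}$
has an atom. The shift permutes the finitely many atoms of that probability, so
some power of $T$ fixes this atom. By total ergodicity, it has probability one.
This proves part 1.

{\em Duality.} The argument is the same with and without feedback. Let
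${\cal K}$ be the set of limit points, as $n\to\infty$, of the vectors
$\frac1n(I(W;Y^n),\bE S_n\phi_1,\ldots,\bE S_n\phi_k)$, with $W=X^n$ in the
absence of feedback. This set is compact, and it is convex by time-sharing. Let
$C^*$ be the largest rate of a point of ${\cal K}$ whose costs are at most
$\bGamma$. By strict feasibility and Lagrange duality, $C^*$ equals the
corresponding minimum in (\ref{duality}). Clearly, the capacity is at most
$C^*$.

For the reverse inequality, time-share with the strictly feasible periodic
sequence. This gives a scheme of some length $l$, with rate as close to $C^*$ as
desired, whose mean costs are strictly below $l\bGamma$ even after the junctions
between blocks are counted. Repeated use of this scheme defines a memoryless
channel from $W$ to $Y^l$, and a random code achieves its rate. Precede the code
by $\epsilon n$ symbols of the periodic sequence, which leaves a reserve of
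order $n$ in every constraint. Return to that sequence permanently if some
reserve falls below a sufficiently large constant. Then (\ref{constraints})
always holds, and by the strong law of large numbers, the probability of such a
return tends to zero. Fano's inequality and $\epsilon\to0$ give (\ref{duality}).

Finally, let $\btheta$ be a multiplier. Inputs that obey (\ref{constraints}) and
approach the capacity satisfy the hypothesis of (\ref{conv}) for the cost
$\btheta\bullet\bphi$. Their time averages therefore converge to $\mu$, so
$\mu(\phi_j)\le\Gamma_j$ and $I(\mu)\le C(\bGamma)$. On the other hand,
$I(\mu)\ge C(\bGamma)$ by the existence argument, and
$I(\mu)-\mu(\btheta\bullet\bphi)=C(\bGamma)-\btheta\bullet\bGamma$. The
remaining assertions follow. $\Box$\\

\noindent
{\em Proof of Lemma \ref{peak}.} Let $q$ be the output density of an input that
attains $\Lambda_n$. By the Kuhn--Tucker conditions, every point of its support
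maximizes
\begin{equation}
\label{kkt}
D({\cal N}(x,I)\|q)-S_n\phi(x)
\end{equation}
over $\calX^n$. Since $\nabla\log q(y)=\bE\{X^n|Y^n=y\}-y$, each partial
derivative of the first term is at most $2A$ in absolute value. By compactness,
there is $\eta>0$ such that ${\rm sgn}(x_0)f_\phi(x)>2A$ whenever
$|x_0|>A-\eta$. If $m\le i\le n-m+1$ and $|x_i|>A-\eta$, moving $x_i$ toward
zero therefore increases (\ref{kkt}). Thus these coordinates lie in
$[-A+\eta,A-\eta]$, and (\ref{conv}) completes the proof. $\Box$

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

{\em Proof of Theorem \ref{feedback}.} Write $\mu=\mu_\phi$, and suppose that
$\Lambda_\fb(\phi)=\Lambda(\phi)=\lambda$. We derive a contradiction in five
steps.\\

\noindent
{\em Step 1: A Bellman inequality.} The {\em state} at time $t$ is
$X_{t-m+2}^t$. A {\em scheme from $\beta$} is a feedback scheme in which the
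state at time zero has law $\beta$ and is known to the encoder. Its reward is
\begin{equation}
R_n=h(Y^n)-h(Z^n)-\bE\sum_{t=1}^n\phi(X_{t-m+1}^t).
\end{equation}
Let $V_n(\beta)$ be the supremum of $R_n$, and let $\beta_n$ be the conditional
law of the state at time $n$, given $Y^n$.

The function $V_n$ is concave, since schemes can be mixed. It is also Lipschitz
in the Wasserstein distance $W_1$, uniformly in $n$. Indeed, an encoder that
starts from $\beta'$ can simulate a coupled state with law $\beta$ and run a
scheme from $\beta$, and only the first $m-1$ cost terms change. By the chain
rule, $V_{n+l}\le\max V_n+\max V_l$. Moreover, every scheme from $\beta$
satisfies
\begin{equation}
\label{concat}
V_{n+l}(\beta)\ge R_n+\bE V_l(\beta_n),
\end{equation}
because it can be continued by a nearly optimal scheme from $\beta_n$. (By the
simulation argument, finitely many continuations suffice for any given
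accuracy.) These bounds show that $V_n-n\lambda$ is uniformly bounded. Hence
\begin{equation}
w(\beta)\dfn\liminf_{l\to\infty}[V_l(\beta)-l\lambda]
\end{equation}
is bounded, concave, and Lipschitz. By (\ref{concat}) and Fatou's lemma, every
scheme from $\beta$ satisfies
\begin{equation}
\label{bellman}
\Delta_n\dfn n\lambda+w(\beta)-R_n-\bE w(\beta_n)\ge0.
\end{equation}

We will need two properties of the term $\bE w(\beta_n)$. Extend $w$ to finite
positive measures by homogeneity of degree one. The extension is concave and is
Lipschitz in total variation. It follows that $\bE w(\beta_n)$ is concave, and
Lipschitz in total variation, as a function of the joint law of $Y^n$ and the
state at time $n$.\\

\noindent
{\em Step 2: Laws that attain equality.} Any law $\nu$ of $(X_t)_{t\ge2-m}$
defines a scheme that ignores the feedback. Call $\nu$ {\em exact} if
$\Delta_n(\nu)=0$ for all $n$. Each $\Delta_n$ is continuous in $\nu$, so limits
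of exact laws are exact.

Let $\nu^y$ be obtained from $\nu$ by conditioning on $Y^t=y$ and shifting time
by $t$. The conditioning multiplies $\nu$ by a positive continuous function, so
it does not change supports. By the chain rule,
$\Delta_{t+n}(\nu)=\Delta_t(\nu)+\bE\Delta_n(\nu^{Y^t})$. Thus, if $\nu$ is
exact, so is $\nu^y$ for almost every $y$, and by continuity, for every
$y\in\reals^t$.

Now let $\nu$ be the conditional law of $(X_t)_{t\ge2-m}$ given
$Y_{-\infty}^0$, under $\mu$. Averaged over $Y_{-\infty}^0$, the reward $R_n$
equals $n[I(\mu)-\mu(\phi)]=n\lambda$, and the two terms containing $w$ cancel
by stationarity. By (\ref{bellman}), this $\nu$ is almost surely exact.\\

\noindent
{\em Step 3: Exchanging continuations.} For $s,u\in\calX^{m-1}$, let $c(s,u)$ be
the sum of the $m-1$ cost terms of the concatenated word $(s,u)$.

\begin{lemma}
\label{exchange}
Let $\nu$ be exact, let $t\ge1$, and let $(s,u)$ and $(s',u')$ belong to the
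support of $X_t^{t+2m-3}$. Then:
\begin{enumerate}
\item $c(s,u)+c(s',u')\le c(s,u')+c(s',u)$.
\item If $s=s'$ and $|s_1|<A$, then $u_1=u_1'$.
\end{enumerate}
\end{lemma}

\noindent
{\em Proof.} By Step 2, we may take $t=1$. We use (\ref{bellman}) with $n=2m-2$.
The encoder draws the whole input in advance.

Let $E$ and $E'$ be disjoint events of positive probability, determined by that
input and by private randomness. Let $\rho(y)$ be $\Pr\{E\}$ times the density
of $Y^{m-1}$ given $E$. Define $\rho'(y)$ likewise, and put
$\kappa=\min\{\rho,\rho'\}>0$. The {\em exchange} of $E$ and $E'$ is the
following use of feedback, performed after observing $Y^{m-1}=y$. On $E$, with
probability $\kappa(y)/\rho(y)$, replace $X_m^n$ by a fresh sample from its
conditional law given $(E',y)$. On $E'$, with probability $\kappa(y)/\rho'(y)$,
replace it by a sample from its conditional law given $(E,y)$. The joint law of
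$Y^{m-1}$ and $X_m^n$ is unchanged. Hence so are $h(Y^n)$ and $\bE w(\beta_n)$,
and only $\bE c(X^{m-1},X_m^n)$ is affected.

For part 1, we may assume that the two words differ. Let $E$ and $E'$ be the
events that $X^n$ lies within $r$ of $(s,u)$ and of $(s',u')$, respectively. The
exchange increases the reward by
\begin{equation}
[c(s,u)+c(s',u')-c(s,u')-c(s',u)+O(r)]\int\kappa(y)\,dy.
\end{equation}
This cannot be positive, since $\nu$ is exact. Letting $r\to0$ proves part 1.

For part 2, suppose $u_1\ne u_1'$. Since $\partial_1\partial_m\phi$ does not
vanish, we may assume that
\begin{equation}
\delta\dfn\partial_1\phi(s,u_1)-\partial_1\phi(s,u_1')>0.
\end{equation}
Let $\epsilon>0$ be small. Using private randomness, choose disjoint events
$E_+$, $E_-$, and $E'$ with a common probability $\eta>0$, as follows. On
$E_\pm$, the word $X^n$ is within $\epsilon^2$ of $(s,u)$, and the whole input
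has the same conditional law on these two events. On $E'$, the word $X^n$ is
within $\epsilon^2$ of $(s,u')$. The constants implied below do not depend on
$\epsilon$ or $\eta$.

First add $\pm\epsilon$ to $X_1$ on $E_\pm$, which is allowed because $|s_1|<A$.
The first-order terms cancel. Thus the mean cost changes by $O(\eta\epsilon^2)$.
The joint law of $(Y^n,X_m^n)$ changes by $O(\eta\epsilon^2)$ in total
variation, and so $\bE w(\beta_n)$ changes by the same order. If $q$ and
$\tilde q$ are the old and new output densities, then
\begin{equation}
h(\tilde q)-h(q)=-\int(\tilde q-q)\log q-D(\tilde q\|q).
\end{equation}
The integral is $O(\eta\epsilon^2)$, because
$\partial_1^2\log q(y)={\rm Var}\{X_1|Y^n=y\}-1$ is bounded. The divergence is
at most $\eta\epsilon^2$, by convexity. Altogether, the dithering loses
$O(\eta\epsilon^2)$.

Now exchange $E_+$ and $E'$ in the dithered scheme. On both events, $X^{m-1}$ is
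within $O(\epsilon)$ of $s$, so $\int\kappa\ge\eta(1-O(\epsilon))\ge\eta/2$. Let
$s^\epsilon$ be $s$ with $\epsilon$ added to its first entry. The gain per unit
of exchanged probability is
\begin{equation}
c(s^\epsilon,u)+c(s,u')-c(s^\epsilon,u')-c(s,u)+O(\epsilon^2)
=\delta\epsilon+O(\epsilon^2).
\end{equation}
The net gain is at least $\eta[\delta\epsilon/2-O(\epsilon^2)]$, which is
positive for small $\epsilon$. The new scheme then has $\Delta_n<0$,
contradicting (\ref{bellman}). $\Box$\\

\noindent
{\em Step 4: The input stays away from the peak.} Take an exact law $\nu$ as at
the end of Step 2. Its symbols lie in a compact subset of $(-A,A)$. By part 2 of
Lemma \ref{exchange}, for every $t\ge1$, the last symbol of a word in the closed
support of $X_t^{t+m-1}$ is determined by the other symbols.

Let $s^*$ be a point of largest Euclidean norm in the support of $X^{m-1}$. It
is the only maximizer of $s^*\bullet s$ on this support. As $\gamma\to\infty$,
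the law of $X^{m-1}$ given $Y^{m-1}=\gamma s^*$ therefore converges to the point
mass at $s^*$. Let $\nu^*$ be a limit point of the laws $\nu^{\gamma s^*}$. It
is exact, its initial state is $s^*$, and its windows lie in the closed supports
just described. So $\nu^*$ is the point mass at a single sequence $x$.

This input carries no information, and exactness gives
$-S_n\phi(x^n)=n\lambda+O(1)$. By (\ref{conv}), the time averages of $x^n$
converge to $\mu$. Hence $\lambda=-\mu(\phi)$, that is, $I(\mu)=0$. This is a
contradiction.\\

\noindent
{\em Step 5: The case $m=2$.} Let $\Sigma$ be the support of $(X_0,X_1)$ under
$\mu$. For a Borel set $B$, the event
$\{\Pr\{(X_0,X_1)\in B\,|\,Y_{-\infty}^{-n}\}>0\}$ is almost surely the same for
all $n\ge0$, because finitely many outputs multiply the posterior by a positive
function. By Theorem \ref{unique}, it has probability one whenever
$\Pr\{(X_0,X_1)\in B\}>0$. In particular, the conditional supports equal
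$\Sigma$, and Lemma \ref{exchange} applies to $\Sigma$. Consequently:
\begin{enumerate}
\item[(i)] $\Sigma$ is a non-decreasing or a non-increasing subset of the plane,
according to the sign of $\partial_1\partial_2\phi$;
\item[(ii)] if $|s|<A$, there is at most one $u$ with $(s,u)\in\Sigma$.
\end{enumerate}
Let $G$ be the quantile function of $X_0$, and let $U$ be uniform on $[0,1]$. By
(i), the pair $(X_0,X_1)$ has the law of $(G(U),G(U))$ or of $(G(U),G(1-U))$. In
the first case, $X_1=X_0$, and ergodicity makes the input constant, contrary to
$I(\mu)>0$. So the second case holds, and $\Sigma$ is symmetric about the
diagonal. By reflecting the input if necessary, assume that
$\alpha\dfn\Pr\{X_0=A\}\ge\Pr\{X_0=-A\}$.

By symmetry and (ii), $X_2=X_0$ almost surely on $\{|X_1|<A\}$. If $\alpha=0$,
total ergodicity again makes the input constant. If $0<\alpha\le1/2$, then
$X_0=A$ implies $X_1\ne A$, while $X_1=-A$ implies $X_2=A$. Thus $X_0=A$ implies
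$X_2=A$, and $\{X_0=A\}$ is a nontrivial $T^2$-invariant event. This also
contradicts total ergodicity.

Therefore $\alpha>1/2$. Then $\Pr\{X_0=X_1=A\}>0$, and $\Sigma$ lies in the set
${\cal L}=\{(s,u):s=A\mbox{ or }u=A\}$. On ${\cal L}$, the cost separates:
\begin{equation}
\phi(s,u)=\phi(s,A)+\phi(A,u)-\phi(A,A).
\end{equation}
Consider one-step schemes from $\beta$ with $(X_0,X_1)\in{\cal L}$. They realize
exactly those laws $\pi$ of $X_1$ for which $1-\pi(\{A\})\le\beta(\{A\})$. For
such a scheme, $R_1+\bE w(\beta_1)$ is the sum of a term depending only on
$\beta$ and of
\begin{equation}
\Psi(\pi)\dfn I(X_1;Y_1)-\bE\phi(A,X_1)+\bE w(\beta_1).
\end{equation}
The functional $\Psi$ depends only on $\pi$. It is strictly concave, since the
first term is strictly concave and the last is concave.

Let $\beta$ and $\pi$ now be the laws of $X_0$ and $X_1$ given $Y_{-\infty}^0$.
By exactness, $\pi$ maximizes $\Psi$ subject to $1-\pi(\{A\})\le\beta(\{A\})$.
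This inequality is almost surely strict, because $X_0=X_1=A$ has positive
conditional probability. By concavity, $\pi$ maximizes $\Psi$ over all laws on
$\calX$. This maximizer is unique, so $\pi$ does not depend on $Y_{-\infty}^0$,
and it must equal the marginal of $\mu$. Hence $\beta(\{A\})\ge1-\alpha$ almost
surely.

Since the input is not constant, $\alpha<1$, and the event $X_0<A$ has positive
probability given $Y_{-\infty}^{-1}$. But then $\beta(\{A\})\to0$ as
$Y_0\to-\infty$. As $Y_0$ has a positive conditional density on $\reals$, this
is a contradiction. Theorem \ref{feedback} is proved. $\Box$\\

\noindent
{\em Proof of Corollary \ref{iff}.} Suppose that $C_\fb(\bGamma)=C(\bGamma)$,
and let $\btheta$ attain the second minimum in (\ref{duality}). Then
\begin{equation}
C(\bGamma)\le\btheta\bullet\bGamma+\Lambda(\btheta\bullet\bphi)
\le\btheta\bullet\bGamma+\Lambda_\fb(\btheta\bullet\bphi)=C(\bGamma).
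\end{equation}
So $\btheta$ is a multiplier, and $\Lambda_\fb=\Lambda$ at
$\btheta\bullet\bphi$. Put $a_d=\sum_j\theta_ja_{jd}$. If some $a_d$ is nonzero,
take the largest such $d$, and regard $\btheta\bullet\bphi$ as a cost with
window $d+1$. This changes block totals by $O(1)$ only. The optimal input has
rate $C(\bGamma)>0$, so Theorem \ref{feedback} gives a contradiction. Hence all
$a_d$ vanish. The cost is then memoryless, and its unique optimal input is
i.i.d.

Conversely, let the optimal input be i.i.d., with mean $\bar x$ and variance
$v>0$, and let $\btheta$ be a multiplier. Fix $d$, and partition time into pairs
at distance $d$. Give the pairs, independently, the density
$1+\tau(x-\bar x)(x'-\bar x)$ relative to the product law. The marginals are
unchanged. The information rate falls by $O(\tau^2)$, and the mean of
$\btheta\bullet\bphi$ changes by $\tau a_dv^2/2$. Since $\tau$ may have either
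sign, optimality forces $a_d=0$. Thus $\btheta\bullet\bphi$ is memoryless, and
$h(Y^n)\le\sum_th(Y_t)$ gives $\Lambda_\fb=\Lambda$ at this cost. By
(\ref{duality}), $C_\fb(\bGamma)=C(\bGamma)$. $\Box$

\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

The proof of Theorem \ref{generic} rests on two lemmas. We say that a cost
$\psi$ {\em exerts no force} on $\mu$ if $f_\psi(X)=0$ almost surely on
$\{|X_0|<A\}$.

\begin{lemma}
\label{force}
If $\mu_\phi=\mu_{\phi'}=\mu$, then $\phi'-\phi$ exerts no force on $\mu$.
\end{lemma}

\noindent
{\em Proof.} Let $v$ be a continuous function of finitely many coordinates, with
$|v|\le1$, that vanishes when $|x_0|>A-\eta$ for some $\eta>0$. Let $X$ have law
$\mu$. For $|\tau|<\eta$, the symbols
\begin{equation}
X_t^{(\tau)}=X_t+\tau v(T^tX),\qquad t=1,\ldots,n,
\end{equation}
form an input in $\calX^n$. Denote its output density by $q_\tau$, and put
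$\ell(x)=\bE\log q_0(x+Z^n)$. Then
\begin{equation}
h(q_\tau)=-\bE\ell(X^{(\tau)})-D(q_\tau\|q_0),\qquad
D(q_\tau\|q_0)\le n\tau^2/2.
\end{equation}
We have $\nabla\log q_0(y)=\hat x(y)-y$, where $\hat x(y)$ is the posterior mean
and $\|\hat x(y)\|\le A\sqrt n$. Gaussian integration by parts gives, for every
$u\in\reals^n$,
\begin{equation}
u\bullet\nabla^2\ell(x)u=\bE\{(u\bullet Z^n)(u\bullet\hat x(x+Z^n))\}-\|u\|^2
\le A\sqrt n\,\|u\|^2.
\end{equation}
It follows that
\begin{equation}
\label{second}
h(q_\tau)+h(q_{-\tau})-2h(q_0)\ge-\tau^2(An^{3/2}+n).
\end{equation}
Take $\tau=\pm n^{-3/4}$, so that the right-hand side is bounded. By
(\ref{block}) and (\ref{near}), no input improves on the value of $J_n$ under
$\mu$ by more than a constant, for either of the two costs. Thus
\begin{align}
h(q_\tau)-h(q_0)-n\tau\,[\bE\{vf_\phi\}+o(1)]&\le O(1),\\
h(q_{-\tau})-h(q_0)+n\tau\,[\bE\{vf_{\phi'}\}+o(1)]&\le O(1).
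\end{align}
Adding these and using (\ref{second}) gives
$n\tau[\bE\{vf_{\phi'-\phi}\}+o(1)]\le O(1)$. Since $n\tau=\pm n^{1/4}$, the
expectation is zero. As $v$ is arbitrary, the lemma follows. $\Box$\\

Next, fix a list of costs $e=(e_1,\ldots,e_L)$. For $t\in\reals^L$, write
$\mu_t=\mu_{t\bullet e}$, and define
\begin{equation}
M(t)=(\mu_t(e_1),\ldots,\mu_t(e_L)),\qquad z(t)=t-M(t).
\end{equation}

\begin{lemma}
\label{minty}
The map $t\mapsto z$ is a bijection of $\reals^L$, and both $t$ and $M$ are
Lipschitz functions of $z$. For every polynomial $H$ on $\reals^L$, the set of
$z$ for which $H(M)=0$ and the cost $\nabla H(M)\bullet e$ exerts a force on
$\mu_t$ is Lebesgue-null.
\end{lemma}

\noindent
{\em Proof.} Adding the optimality inequalities for two parameters gives
\begin{equation}
\label{mono}
(t'-t)\bullet(M'-M)\le0.
\end{equation}
If equality holds, each of the two laws is optimal for both costs, and so
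$\mu_t=\mu_{t'}$. By (\ref{mono}), $\|z'-z\|^2\ge\|t'-t\|^2+\|M'-M\|^2$. Since
$M$ is bounded and continuous, Brouwer's theorem solves $t=z+M(t)$ for every
$z$. This proves the first assertion.

The set in the second assertion is Borel, since exerting a force is an open
condition. Suppose that it contains a compact set $K$ of positive measure. The
vector field $g(z)=\nabla H(M)$ is bounded and Lipschitz. For small
$\epsilon>0$, the image of $K$ under $z\mapsto z+\epsilon g(z)$ therefore has
measure at least $(1-O(\epsilon))\,{\rm Vol}\{K\}$. This image lies in an
$O(\epsilon)$-neighborhood of $K$, whose measure tends to ${\rm Vol}\{K\}$.
Hence it meets $K$: there are $z,z'\in K$ with $z'=z+\epsilon g(z)$.

Since $H(M)=H(M')=0$, Taylor's formula gives
$|g(z)\bullet(M'-M)|\le B\|M'-M\|^2$, for a constant $B$ independent of
$\epsilon$. Substituting $t'-t=\epsilon g(z)+M'-M$ into (\ref{mono}) yields
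\begin{equation}
(1-B\epsilon)\|M'-M\|^2\le0.
\end{equation}
For $\epsilon<1/B$, we get $M'=M$. Then $\mu_{t'}=\mu_t$ and
$t'-t=\epsilon g(z)$. By Lemma \ref{force}, the cost $g(z)\bullet e$ exerts no
force on $\mu_t$, which contradicts $z\in K$. $\Box$\\

\noindent
{\em Proof of Theorem \ref{generic}.} By a {\em test}, we mean a finite list $e$
of costs together with a polynomial $H$ in their means. A law {\em fails} the
test if $H$ vanishes at its means and $\nabla H\bullet e$, evaluated at these
means, exerts a force on it.\\

\noindent
{\em Step 1: A given test is almost never failed.} Let the costs in $e$ belong
to the space considered. Call $(\phi_1,\bGamma)$ {\em bad} if there is
$\btheta\ge0$, with $\theta_1>0$, such that $\mu=\mu_{\btheta\bullet\bphi}$
fails the test and satisfies $\mu(\phi_j)\le\Gamma_j$ and
$\theta_j[\Gamma_j-\mu(\phi_j)]=0$ for all $j$. By continuity of
$\phi\mapsto\mu_\phi$, the bad pairs form an $F_\sigma$ set.

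Fix $\phi_1$, and replace it by $\phi_1+\tau\bullet e$. Fix also the index set
${\cal J}=\{j:\theta_j>0\}$, which contains $1$. Apply Lemma \ref{minty} to the
list formed by $(\phi_j)_{j\in{\cal J}}$ and $e$, with parameter
$t=(\btheta_{\cal J},\theta_1\tau)$. The values of $z$ at which the test is
failed form a null set. On $\{\theta_1>0\}$, the quantities
\begin{equation}
\tau,\qquad \Gamma_1=\mu_t(\phi_1)+\tau\bullet\mu_t(e),\qquad
\Gamma_j=\mu_t(\phi_j)\quad(j\in{\cal J},\ j\ne1)
\end{equation}
are locally Lipschitz functions of $z$. There are as many of them as there are
coordinates of $z$, so this map sends null sets to null sets. As there are
finitely many sets ${\cal J}$, the bad pairs $(\tau,\bGamma)$ form a null set.

By Fubini's theorem, the Borel set of costs $\phi_1$ whose bad levels have
positive measure meets every translate of the span of $e$ in a null set.
Moreover, if the first constraint is binding, then every multiplier has
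$\theta_1>0$. Indeed, with $\theta_1=0$, (\ref{duality}) would show that
deleting that constraint does not increase the capacity. We conclude that, given
countably many tests, for almost every $\phi_1$ and almost every $\bGamma$ as in
the theorem, the optimal input fails none of them.\\

\noindent
{\em Step 2: Tests for a finite constellation.} Let $N\ge2$ and $0<|l|<m$. Put
$r_i=x_0^i$ for $0\le i<N$, and $r_N=x_l$. Take as costs the monomials
$r_ix_0^j$, $0\le i,j\le N$, placed in a window of length $m$. Their degrees are
at most $2N-1$. Let $H$ be the determinant of the matrix of their means.

Suppose that $X_0$ takes exactly $N$ values. Let $p$ be the monic polynomial of
degree $N$ that vanishes at these values. Let $r$ be the polynomial of degree
less than $N$ for which $r(X_0)=\bE\{X_l|X_0\}$. The leading $N\times N$ minor
$\Delta$ of the matrix is positive. The coefficients of $p$ form a right null
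vector, and those of $x_l-r(x_0)$ form a left null vector. Both have last entry
one. Thus $H=0$, and the cofactor matrix is $\Delta$ times the outer product of
these vectors. Therefore
\begin{equation}
\nabla H\bullet e=\Delta\,p(x_0)\,[x_l-r(x_0)].
\end{equation}
Since $p(X_t)=0$ for all $t$, the force of this cost equals
$\Delta\,p'(X_0)[X_l-r(X_0)]$ almost surely. The zeros of $p$ are simple. Hence,
if the test is not failed, $X_l=r(X_0)$ almost surely on $\{|X_0|<A\}$.

Using all $l$ with $0<|l|<m$, we see that every interior point of the
constellation is rigid. If the constellation contained neither $A$ nor $-A$,
each symbol would determine the next. The rate would then be zero, contrary to
$C(\bGamma)>0$. For the same reason, $N=1$ is impossible. Taking all $N$ with
$2N-1\le d$ proves (a), and taking all $N$ proves (b).\\

\noindent
{\em Step 3: Tests for an isolated point.} For each open interval in $(-A,A)$
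with rational endpoints, choose a smooth $\chi\ge0$ that is positive exactly on
that interval. For each $l\ne0$, take the four costs $\chi(x_0)x_0^ix_l^j$,
$i,j\in\{0,1\}$. Denote their means by $M_{ij}$, and let
$H=M_{00}M_{11}-M_{10}M_{01}$.

Let $a\in(-A,A)$ be an isolated point of the constellation, and hence an atom.
Choose the interval to contain $a$, and its closure to contain no other point of
the constellation. With $\bar x_l=\bE\{X_l|X_0=a\}$, we have
$M_{ij}=M_{00}\,a^i\bar x_l^{\,j}$. So $H=0$, and
\begin{equation}
\nabla H\bullet e=M_{00}\,\chi(x_0)(x_0-a)(x_l-\bar x_l).
\end{equation}
On $\{X_0=a\}$, the force of this cost equals $M_{00}\,\chi(a)(X_l-\bar x_l)$.
If none of these tests is failed, then $X_0=a$ determines $X_l$ for every $l$,
and a single infinite sequence has positive probability. By stationarity, this
sequence is periodic, and by ergodicity, its orbit has probability one. Again
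the rate would be zero.

Thus the constellation has no isolated point in $(-A,A)$. If it meets $(-A,A)$,
it contains a nonempty perfect set and is uncountable. Otherwise it is
$\{-A,A\}$, since the rate is positive. This proves (c). $\Box$

\end{document}
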